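# On the Number of Oracle Calls Needed to Compute Global Necessary Reasons

Claude

*Autonomous unpublished manuscript*

## Abstract

A global necessary reason explains a class of a classifier by a conjunction of equalities and inequalities that every instance of the class satisfies. Calautti, Malizia, and Molinaro showed that a minimal such reason for a multilayer perceptron can be computed with polynomially many oracle calls. We determine how far a polynomial-time algorithm can reduce this number, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

For $n$ Boolean features, the optimal worst-case number of yes/no calls is $n\log_2 n-n\log_2\log_2 n\pm O(n)$. An NP oracle achieves this, and no oracle does better. If one instance of the class is supplied, the number is the binary logarithm of the Bell number $B_{n+1}$, up to an additive $n^\varepsilon$ for every $\varepsilon>0$. For deterministic algorithms, we also obtain asymptotically exact bounds for three other kinds of oracle. All lower bounds hold for networks with one hidden layer whose weights are given to the algorithm.

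## 1 Introduction

Formal approaches to explainable AI describe a classifier by statements that can be proved about it. Local explanations concern one decision, and global ones concern all decisions at once. For neural networks, even checking an explanation is usually intractable. Explanations are therefore computed by repeatedly calling a solver, and the number of calls is a basic measure of their cost.

Calautti, Malizia, and Molinaro [CMM25] study *global necessary reasons*, which are conditions met by all instances of a given class. Their language extends feature-value pairs with equalities and inequalities *between features*. For multilayer perceptrons (MLPs), they prove that recognizing a global necessary reason is coNP-complete and that recognizing a minimal one is $\mathrm{D^P}$-complete. They compute a minimal reason by submitting the $O(n^2)$ possible literals to an oracle, and they observe that the oracle cannot be removed unless $\mathrm P=\mathrm{NP}$. This leaves open how many calls are needed.

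We answer this question for polynomial-time algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. Some assumption is unavoidable, since no calls are needed if $\mathrm P=\mathrm{NP}$. Our main result is that the optimal number of yes/no calls is

$$n\log_2 n-n\log_2\log_2 n\pm O(n).$$

The quadratic bound can thus be improved by almost a factor of $n$, but it cannot be made linear, whatever the oracle and even with randomization. For feature-value pairs alone, $2n$ calls suffice. Literals between features therefore have a provable cost.

Under the same assumption, we settle three other ways in which a deterministic algorithm may use a solver.

- If the oracle only says whether a condition is necessary for the input network, as in the procedure of [CMM25], the optimum is $(1\pm o(1))n^2$ calls.
- If it also returns counterexamples, the optimum is $(1\pm o(1))n$ calls.
- If it returns satisfying assignments of arbitrary formulas, the optimum is $\log_2 n\pm O(1)$ calls.

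The lower bounds do not follow from counting the possible outputs, because the algorithm sees the weights, and the weights determine the answer. We construct networks whose weights hide the answer from nondeterministic circuits. In the main construction, the hidden object is an almost arbitrary partition of the features. Only $n^\varepsilon$ auxiliary features are spent on hiding it, which is why the resulting bound is sharp.

## 2 Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$.

**Classification.** An $n$-feature classifier is a function $\mathcal M\colon\{0,1\}^n\to\{0,1\}$. We write $[\![\mathcal M,c]\!]$ for the set of instances to which it assigns class $c$. As in [CMM25], an MLP has rational weights and biases, ReLU hidden neurons, and one output neuron, which returns $1$ iff its input is nonnegative.

A CNF formula translates in polynomial time into an equivalent MLP with one hidden layer and the same variables (cf. [BMPS20]). For each clause, take the neuron $\max(0,1-s)$, where the affine function $s$ counts the true disjuncts of the clause. Feed the negated sum of these neurons to the output.

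A constraint on $O(\log n)$ features has a CNF of size polynomial in $n$. Each MLP in our lower bounds is specified by polynomially many such constraints, so it has one hidden layer and size polynomial in $n$. We say that it *accepts* the instances of class $1$.

**Computational Complexity.** A nondeterministic circuit accepts an input if some setting of its guess bits makes it output $1$. NP/poly is the class of languages accepted by nondeterministic circuits of polynomial size, and coNP/poly is the class of their complements. The inclusions $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ and $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ are equivalent, and they imply that the polynomial hierarchy collapses [Yap83].

**Partitions.** The Bell number $B_n$ counts the partitions of an $n$-element set. It satisfies $B_n\le B_{n+1}\le(n+1)B_n$ and [dB58]

$$\log B_n=n\log n-n\log\log n\pm O(n).\tag{2.1}$$

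## 3 Global Necessary Reasons and Oracles

We recall the language of [CMM25]. A *literal* is an expression $t=t'$ or $t\ne t'$ with $t,t'\in\{0,1,v_1,\dots,v_n\}$, where $v_i$ stands for the $i$-th feature. A *condition* $\phi$ is a conjunction of literals, and $[\![\phi]\!]$ is its set of models. Conditions are linear systems over $\mathrm{GF}(2)$, so entailment and equivalence can be decided in polynomial time.

**Definition 3.1** ([CMM25])**.** A condition $\phi$ is a *global necessary reason* for $c$ w.r.t. $\mathcal M$ if $[\![\mathcal M,c]\!]\subseteq[\![\phi]\!]$. It is *minimal* if no global necessary reason has a strictly smaller set of models.

For brevity, we call a global necessary reason a *necessary* condition, and we call the model set of a condition a *flat*. Flats are closed under intersection, so each $S\subseteq\{0,1\}^n$ lies in a least flat, $\mathrm{hull}(S)$. Hence $\phi$ is a minimal global necessary reason iff
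$$[\![\phi]\!]=\mathrm{hull}([\![\mathcal M,c]\!]).$$
This holds whether "smaller" refers to inclusion or to cardinality. In particular, a minimal reason entails exactly the necessary literals.

Let $v_0$ denote the constant $0$. A literal that is neither valid nor unsatisfiable is equivalent to exactly one equation $v_i\oplus v_j=b$ with $0\le i<j\le n$ and $b\in\{0,1\}$. We call these the $n(n+1)$ *proper* literals. The hull of $S$ is defined by the proper literals that hold throughout $S$.

A nonempty flat determines a partition of $\{0,\dots,n\}$, in which $i$ and $j$ share a block iff $v_i\oplus v_j$ is constant on the flat. For every element that is not the least of its block, it also determines a *sign*, which says whether that element agrees with the least one. Every choice of a partition and signs arises from exactly one flat.

A flat with $d+1$ blocks has $2^d$ elements, and we call $d$ its *dimension*. The empty flat has dimension $-1$. Strict inclusion increases the dimension. By adding points one at a time, we see that $\mathrm{hull}(S)$ is the hull of at most $n+1$ points of $S$.

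Let $F_n$ be the number of flats. A point of a flat determines its signs, so exactly $B_{n+1}$ flats contain any given point. Summing over all points counts every nonempty flat at least once and the whole cube at least twice. Hence
$$B_{n+1}\le F_n\le2^nB_{n+1}.\tag{3.1}$$

We study the following problem from [CMM25].

> **Problem:** FindMinNecessary[MLP]
> **Input:** An $n$-feature MLP $\mathcal M$ and a class $c$.
> **Output:** A minimal global necessary reason for $c$ w.r.t. $\mathcal M$.

We distinguish four kinds of oracle.

1. A *decision oracle* answers membership queries to a fixed language. An example is the coNP-complete problem IsNecessary[MLP] of [CMM25]: given any MLP, class, and condition, decide whether the condition is necessary.
2. A *necessity check* takes a condition $\phi$ and says whether it is necessary for the input pair $(\mathcal M,c)$.
3. A *necessity check with counterexamples* also returns an element of $[\![\mathcal M,c]\!]\setminus[\![\phi]\!]$ when there is one.
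4. A *SAT solver* takes any CNF formula and returns a satisfying assignment, or reports that there is none.

**Remark.** All algorithms run in time polynomial in the size of the input, and they are deterministic unless stated otherwise. They must be correct, and respect their bounds, whichever valid counterexamples or assignments they receive. We say that $q(n)$ calls *do not suffice* if no such algorithm makes at most $q(n)$ calls on all $n$-feature inputs for all large $n$, even when the inputs are restricted to MLPs with one hidden layer.

## 4 Complexity Analysis

Table 4.1 summarizes the results of this section.

| Oracle | Calls that suffice | Calls that do not suffice |
|---|---|---|
| Decision oracle | $\lceil\log F_n\rceil\le\log B_{n+1}+n+1$ | $\log B_{n+1}-n^\varepsilon$ |
| Decision oracle, one instance of the class supplied | $\lceil\log B_{n+1}\rceil$ | $\log B_{n+1}-n^\varepsilon$ |
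| Necessity check | $n(n+1)$ | $n^2-n^{1+\varepsilon}$ |
| Necessity check with counterexamples | $n+1$ | $n-n^\varepsilon$ |
| SAT solver | $\lceil\log(n+2)\rceil$ | $\log(n-n^\varepsilon)$ |

*Table 4.1: The last column holds for every fixed $\varepsilon\in(0,1)$, assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. In the first two rows, the upper bounds use IsNecessary[MLP] and the lower bounds hold for every language.*

All the lower bounds use one lemma. It says that suitably distributed unsatisfiable formulas can be replaced by satisfiable ones without making a nondeterministic circuit noticeably less likely to accept.

Let $\Phi_m$ be the set of 3CNF formulas over $m$ fixed variables, each encoded by the $O(m^3)$-bit indicator vector of its set of clauses. Let $\mathcal S$ and $\mathcal U$ be distributions on the satisfiable and the unsatisfiable formulas of $\Phi_m$, respectively. For an index set $I$ and $A\subseteq I$, let $\mu_A$ be the distribution of a tuple $\psi=(\psi_a)_{a\in I}$ of independent formulas, where $\psi_a\sim\mathcal S$ for $a\in A$ and $\psi_a\sim\mathcal U$ for $a\notin A$.

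**Lemma 4.1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and let $p$ be a polynomial with positive integer coefficients. For infinitely many $m$ there are distributions $\mathcal S,\mathcal U$ with the following property. For all $A\subseteq A'\subseteq I$ with $|I|\le p(m)$, and every nondeterministic circuit $T$ of size at most $p(m)$,*
$$\Pr_{\psi\sim\mu_{A'}}[T\text{ accepts}]\ \ge\ \Pr_{\psi\sim\mu_A}[T\text{ accepts}]-\frac1{p(m)}.$$
*Here $T$ receives $\psi$. It may also receive the lexicographically first satisfying assignment of $\psi_a$ for each $a\in A$.*

The proof combines the minimax theorem with a hybrid argument and is given in Appendix A.

**Setup for the lower bounds.** Fix $\varepsilon\in(0,1)$ and an algorithm $\mathcal A$ that supposedly meets the bound to be refuted. For a parameter $m$, put
$$k=\lceil3/\varepsilon\rceil,\qquad N=m^k,\qquad\eta=N^{-3}.$$
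Each proof defines an index set $I$ with $|I|\le N^3$ and a polynomial-time map from tuples $\psi\in\Phi_m^I$ to MLPs $\mathcal M_\psi$. The class is always $c=1$. The number $n$ of features depends only on $m$ and is at least $N$, so $n^\varepsilon\ge m^3$. We write $q$ for the supposed bound on the number of calls at this $n$, rounded down.

Each proof also defines some *tests*. A test is a possibly nondeterministic circuit that builds $\mathcal M_\psi$ and simulates $\mathcal A$ on it, supplying the oracle answers itself. These answers may be wrong. A simulation is therefore discarded if it exceeds the time bound of $\mathcal A$, makes more than $q$ calls, or produces a malformed query or output.

The sizes of the tests are bounded by a polynomial in $m$ that depends only on $\mathcal A$ and $\varepsilon$. We apply Lemma 4.1 with a polynomial $p$ that dominates both this bound and $N^3$, and we take a sufficiently large $m$ provided by the lemma. Enlarging $A$ then lowers the acceptance probability of a test by at most $\eta$.

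### 4.1 The Case of Decision Oracles

We will hide a partition of $[N]$ in a network. An accepted instance will exhibit one block, together with about one satisfying assignment per element of that block. This takes few features when the blocks are small. The next lemma, proved in Appendix A, shows that the restriction to small blocks costs at most one bit.

**Lemma 4.2.** *Fix $k\ge2$ and let $N=m^k$. For all large $m$, at least $B_N/2$ partitions of $[N]$ have no block with more than $6m$ elements.*

We can now prove the main result.

**Theorem 4.3.**

*(a) FindMinNecessary[MLP] can be solved with $\lceil\log F_n\rceil$ calls to IsNecessary[MLP]. If an instance of class $c$ is supplied with the input, $\lceil\log B_{n+1}\rceil$ calls suffice.*

*(b) Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$. For every $\varepsilon\in(0,1)$ and every decision oracle, $\log B_{n+1}-n^\varepsilon$ calls do not suffice. This holds even if an instance of class $c$ is supplied, and even for randomized algorithms that are correct with probability at least $1/2$.*

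By (2.1) and (3.1), all three quantities equal $n\log n-n\log\log n\pm O(n)$.

*Proof. (Upper bound).* Let $F(n,d)$ be the number of nonempty flats of dimension $d$. In the partition of such a flat, either $n$ is alone in its block, or it joins one of $d+1$ blocks of $\{0,\dots,n-1\}$ with one of two signs. Thus
$$F(n,d)=F(n-1,d-1)+2(d+1)F(n-1,d),$$
where $F(0,0)=1$, and $F(n,d)=0$ unless $0\le d\le n$.

Number the flats from $0$ to $F_n-1$ in order of nondecreasing dimension. Within one dimension, follow the recurrence. First list the flats in which $n$ is alone, ordered by their restrictions to the first $n-1$ features. Then list the others, ordered by restriction, block, and sign. The values $F(i,d)$ for $i\le n$ have $O(n\log n)$ bits and can be tabulated. We can therefore pass between a flat and its number in polynomial time.

For an integer $t$, consider the following question.

> Is there a set of at most $n+1$ instances of class $c$ whose hull has number at least $t$?

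This question is in NP, so one call to the coNP-complete problem IsNecessary[MLP] answers it.

Let $H=\mathrm{hull}([\![\mathcal M,c]\!])$. The hull of any set of instances of class $c$ is contained in $H$. It either equals $H$ or has smaller dimension, and hence a smaller number. Moreover, some set of at most $n+1$ such instances has hull $H$. The answer is therefore positive exactly when $t$ is at most the number of $H$. Binary search finds $H$ with $\lceil\log F_n\rceil$ calls.

If an instance $z$ of class $c$ is supplied, number only the $B_{n+1}$ flats that contain $z$. Their signs are determined by $z$, so the same recurrence applies without the factor $2$. In the question, require the set to contain $z$.

*(Lower bound).* Put $L=6m$, and let the index set be the set of *arcs*
$$I=\{(i,j):N+1\ge i>j\ge0\}\setminus\{(N+1,0)\}.$$
The features of $\mathcal M_\psi$ are:

- $N$ main features $x_1,\dots,x_N$;
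- $L$ pointers $r_1,\dots,r_L$, each a binary number with $\lceil\log(N+1)\rceil$ bits;
- $L+1$ strings $w_0,\dots,w_L$ of $m$ bits each.

Thus $n=N+O(m^2)$. Define the constants $r_0=N+1$ and $r_{L+1}=0$. The network accepts iff the following hold for every $h\in\{0,\dots,L\}$.

1. The pair $(r_h,r_{h+1})$ belongs to $I\cup\{(N+1,0),(0,0)\}$.
2. For each $a\in I$, if $(r_h,r_{h+1})=a$, then $w_h$ satisfies every clause of $\psi_a$.
3. For each $i\in[N]$, if $r_h>i>r_{h+1}$, then $x_i=0$; and if $i=r_{h+1}$, then $x_i=1$.

Once we fix $h$, and the arc and clause in (2) or the index in (3), each constraint involves $O(\log N)$ features. So $\mathcal M_\psi$ can be built as in Section 2. It always accepts the all-zero instance, which serves as the supplied instance.

By (1), the pointers decrease strictly from $N+1$ until they reach $0$, and then stay at $0$. By (3), the vector $x$ is the indicator of $\{r_1,\dots,r_L\}\setminus\{0\}$.

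Let $\mathcal P$ be the set of partitions of $[N]$ whose blocks have at most $L$ elements. For $P\in\mathcal P$, let $A(P)\subseteq I$ consist of the arcs
$$(N+1,i_1),\ (i_1,i_2),\ \dots,\ (i_{s-1},i_s),\ (i_s,0)$$
for all blocks $\{i_1>\dots>i_s\}$ of $P$. Each $i\in[N]$ has exactly one outgoing arc in $A(P)$. Hence the paths from $N+1$ to $0$ in $A(P)$ correspond exactly to the blocks of $P$.

Suppose that $\psi_a$ is satisfiable exactly for $a\in A(P)$. By (2), the pointers of an accepted instance either jump directly to $0$ or follow one of these paths. Conversely, every such path fits into the $L$ pointers and extends to an accepted instance. The main parts of the accepted instances are therefore the zero vector and the indicators of the blocks of $P$. It follows that, for $i,j\in[N]$,
$$v_i=v_j\text{ is necessary}\iff i\text{ and }j\text{ lie in the same block of }P.\tag{4.1}$$

Say that a condition *describes* $P$ if, for all $i,j\in[N]$, it entails $v_i=v_j$ exactly when $i$ and $j$ share a block of $P$. A condition describes at most one partition.

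For $P\in\mathcal P$ and a random string $\rho$ of $\mathcal A$, define a test $T_{P,\rho}$. It guesses $q$ bits and runs $\mathcal A$ on $\mathcal M_\psi$ with randomness $\rho$, using the guessed bits as oracle answers. It accepts if the output describes $P$. The test does not depend on the oracle.

One of the guesses supplies the true oracle answers. By (4.1) and the correctness of $\mathcal A$,
$$\Pr_{\rho,\ \psi\sim\mu_{A(P)}}[T_{P,\rho}\text{ accepts}]\ge\tfrac12.$$
Apply Lemma 4.1 to $A(P)\subseteq I$ for each $\rho$, and average over $\rho$. This gives
$$\Pr_{\rho,\ \psi\sim\mu_I}[T_{P,\rho}\text{ accepts}]\ge\tfrac12-\eta\ge\tfrac14.\tag{4.2}$$

The distribution in (4.2) does not depend on $P$. For fixed $\psi$ and $\rho$, the $2^q$ guesses produce at most $2^q$ outputs, so $T_{P,\rho}$ accepts for at most $2^q$ partitions $P$. Summing (4.2) over $\mathcal P$ and using Lemma 4.2, we obtain
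$$2^q\ge|\mathcal P|/4\ge B_N/8.$$

Finally,
$$\log B_{n+1}-\log B_N\le(n+1-N)\log(n+1)=O(m^2\log m).$$
Since $n^\varepsilon\ge m^3$, we get $q>\log B_{n+1}-n^\varepsilon$ for large $m$, a contradiction. ∎

### 4.2 The Case of Necessity Checks

The algorithm of Theorem 4.3 asks about networks other than its input, whereas the procedure of [CMM25] does not. We show that any asymptotic improvement requires this change: with necessity checks alone, almost every literal needs its own call.

**Theorem 4.4.** *FindMinNecessary[MLP] can be solved with $n(n+1)$ necessity checks. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then for every $\varepsilon\in(0,1)$, $n^2-n^{1+\varepsilon}$ necessity checks do not suffice.*

*Proof. (Upper bound).* Check every proper literal, and output the conjunction of the necessary ones.

*(Lower bound).* Let $I$ be the set of the $N(N+1)$ proper literals over the main features $x_1,\dots,x_N$. Give each a binary name of length $\lceil\log|I|\rceil$. The auxiliary features form three strings $y,y',y''$, each of length $\lceil\log|I|\rceil+m$. Thus $n=N+O(m)$.

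Read $y\oplus y'\oplus y''$ as a name followed by an $m$-bit string $w$. The network $\mathcal M_\psi$ accepts iff the name belongs to some $\ell\in I$, the main features satisfy $\ell$, and $w$ satisfies $\psi_\ell$. Taken one literal and one clause at a time, these are constraints on $O(\log N)$ features.

Suppose that $\psi_\ell$ is satisfiable, and let $S_\ell$ be the set of accepted instances that carry the name of $\ell$. We claim that $\mathrm{hull}(S_\ell)=[\![\ell]\!]$. It suffices to show that $\ell$ is the only proper literal that holds throughout $S_\ell$.

- The main parts of $S_\ell$ are all the models of $\ell$ in $\{0,1\}^N$. Distinct proper literals have distinct model sets of the same size, so no other literal of $I$ holds throughout $S_\ell$.
- Consider a proper literal that mentions an auxiliary feature. Two other features occupy the same position in the other two strings, and the literal omits at least one of them. Flip the mentioned feature and an omitted one. This preserves membership in the nonempty set $S_\ell$ and changes the truth value of the literal.

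This proves the claim.

The test $T_\ell$ simulates $\mathcal A$, answering a query $\phi$ positively iff $\ell$ entails $\phi$. It accepts if the output is equivalent to $\ell$. Under $\mu_{\{\ell\}}$, these answers are correct by the claim, so $T_\ell$ always accepts. By Lemma 4.1, it accepts with probability at least $1-\eta$ under $\mu_I$. Since $|I|\eta<1$, there is a tuple $\psi$ of satisfiable formulas on which all the tests $T_\ell$ accept.

For this tuple, the hull of the accepted set contains $[\![\ell]\!]$ for every $\ell\in I$, so it is the whole cube. In the true run of $\mathcal A$ on $\mathcal M_\psi$, only valid conditions receive a positive answer, and the output is valid.

The answer of $T_\ell$ to a query $\phi$ differs from the true answer only if $[\![\ell]\!]\subseteq[\![\phi]\!]\ne\{0,1\}^n$. By comparing dimensions, this means that $\phi$ is equivalent to $\ell$.

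If $q<|I|$, then some $\ell\in I$ is equivalent to no query of the true run. The test $T_\ell$ reproduces that run, obtains a valid condition as output, and rejects. This contradicts the choice of $\psi$. Hence
$$q\ge N(N+1)\ge n^2-O(nm)>n^2-n^{1+\varepsilon}$$
for large $m$, contrary to the supposed bound. ∎

### 4.3 The Case of Necessity Checks with Counterexamples

The remaining two lower bounds share a simpler network. Let $I=[N]$. The features are $x\in\{0,1\}^N$ and $w\in\{0,1\}^m$, so $n=N+m$. The network $\mathcal M_\psi$ computes
$$\bigwedge_{i<j}(\neg x_i\vee\neg x_j)\ \wedge\ \bigwedge_{i\in[N]}\big(x_i\to\psi_i(w)\big).\tag{4.3}$$

Let $A$ be the set of indices of the satisfiable formulas. For $i\in A$, let $w_i$ be the lexicographically first satisfying assignment of $\psi_i$. Writing $e_j$ for unit vectors, consider the list of accepted instances
$$Z_A:\quad(0,0),\qquad(0,e_j)\ \text{ for }j\in[m],\qquad(e_i,w_i)\ \text{ for }i\in A,$$
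with each group in increasing order of index.

The list contains the zero vector and a basis of the subspace $\{(x,w):x_i=0\text{ for all }i\notin A\}$. This subspace is a flat that contains every accepted instance. Since nonempty flats are affine subspaces,
$$\mathrm{hull}(Z_A)=\mathrm{hull}([\![\mathcal M_\psi,1]\!])=[\![\textstyle\bigwedge_{i\in[N]\setminus A}(v_i=0)]\!].\tag{4.4}$$

The upper bound below is essentially that of Codish, Fekete, and Metodi [CFM13]. The lower bound shows that it is asymptotically optimal.

**Theorem 4.5.** *FindMinNecessary[MLP] can be solved with $n+1$ necessity checks with counterexamples. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then for every $\varepsilon\in(0,1)$, $n-n^\varepsilon$ such checks do not suffice.*

*Proof. (Upper bound).* Starting from the empty set, repeatedly submit a condition that defines the hull of the counterexamples received so far. Stop when this condition is necessary or the hull is the whole cube. Each counterexample raises the dimension, so at most one call is made at each of the dimensions $-1,0,\dots,n-1$.

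*(Lower bound).* Use the network (4.3). For $i\in[N]$, the test $T_i$ receives $\psi$ and the assignments $w_j$ for $j\ne i$. It answers each query with the first element of $Z_{[N]\setminus\{i\}}$ that violates the query, or with "necessary" if there is none. It accepts if the output is equivalent to $v_i=0$.

By (4.4), these answers are valid under $\mu_{[N]\setminus\{i\}}$, so $T_i$ always accepts there. By Lemma 4.1 and $N\eta<1$, there is a tuple $\psi$ of satisfiable formulas on which all $N$ tests accept.

Run $\mathcal A$ on this $\mathcal M_\psi$, answering in the same way from the full list $Z_{[N]}$. By (4.4), these answers are valid, so the run makes at most $q$ calls and outputs a valid condition.

If $q<N$, some instance $(e_i,w_i)$ is never returned. Deleting it from the list changes no answer. The test $T_i$ therefore reproduces the run and rejects, contradicting the choice of $\psi$. Hence $q\ge N=n-m>n-n^\varepsilon$, contrary to the supposed bound. ∎

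### 4.4 The Case of SAT Solvers

One answer of a SAT solver may carry polynomially many bits, so counting answers gives nothing here. We instead follow the lexicographically greatest pattern of positive answers while the formulas are made satisfiable one at a time. The upper bound adapts the binary search of Marques-Silva and Janota [MJ14].

**Theorem 4.6.** *FindMinNecessary[MLP] can be solved with $\lceil\log(n+2)\rceil$ calls to a SAT solver. If $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, then for every $\varepsilon\in(0,1)$, $\log(n-n^\varepsilon)$ such calls do not suffice.*

*Proof. (Upper bound).* Let $d\in\{-1,\dots,n\}$ be the dimension of $\mathrm{hull}([\![\mathcal M,c]\!])$. Using the Cook–Levin reduction, we can ask the solver for at most $n+1$ instances of class $c$ whose hull has dimension at least $t$. Binary search on $t$ finds $d$ with $\lceil\log(n+2)\rceil$ calls.

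If $d=-1$, output the condition $0=1$. Otherwise, the search has received a positive answer for $t=d$, and the instances in that answer have the required hull.

*(Lower bound).* Use the network (4.3). The supposed bound gives $2^q\le n-n^\varepsilon\le N$. By appending dummy calls, assume that $\mathcal A$ makes exactly $q$ calls when its answers are valid.

A *candidate run* on $\mathcal M_\psi$ is a completed simulation with exactly $q$ calls, each answered either by a satisfying assignment of the query or by a possibly false claim of unsatisfiability. Candidate runs can be verified in polynomial time. The *value* of a candidate run is the $q$-bit number whose digits record which calls received an assignment, with the first call most significant. Let $\alpha(\psi)$ be the largest value of a candidate run. Then
$$0\le\alpha(\psi)\le2^q-1\le N-1.$$

A candidate run of value $\alpha(\psi)$ contains only valid answers. Otherwise, we could replace its first false claim by a satisfying assignment and continue with valid answers, obtaining a larger value. Hence every candidate run of value $\alpha(\psi)$ outputs a minimal global necessary reason.

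For $j\in[N]$, define the *$j$-score* of a candidate run as its value, plus $1$ if its output entails $v_j=0$. Let $f_j(\psi)\in\{0,\dots,N\}$ be the largest $j$-score. We apply (4.4) in two cases, with $[0]=\varnothing$.

- On the support of $\mu_{[j-1]}$, the literal $v_j=0$ is necessary. Runs of largest value receive the extra point, so $f_j=\alpha+1$.
- On the support of $\mu_{[j]}$, the literal is not necessary. Runs of largest value do not receive the extra point, and all other runs have value at most $\alpha-1$. So $f_j=\alpha$.

For each $t\in[N]$, a test can recognize the tuples with $f_j(\psi)\ge t$ by guessing a candidate run. Write $\mathbb E_j$ for expectation under $\mu_{[j]}$. Summing the inequality of Lemma 4.1 over $t\in[N]$ gives
$$\mathbb E_j[\alpha]=\mathbb E_j[f_j]\ \ge\ \mathbb E_{j-1}[f_j]-N\eta=\mathbb E_{j-1}[\alpha]+1-N\eta.$$
Summing over $j$ yields $\mathbb E_N[\alpha]\ge N-N^2\eta>N-1$. This contradicts $\alpha\le N-1$. ∎

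## 5 Related Work

Ignatiev, Narodytska, and Marques-Silva [INM19] studied global explanations built from feature-value pairs. Calautti, Malizia, and Molinaro [CMM25] introduced the language and the problem considered here, and later studied the dual notion of global sufficient reasons [CMM26]. The lower bound in [CMM25] for computing a minimal reason is $\mathrm{D^P}$-hardness, which does not say how the number of calls must grow with $n$.

Codish, Fekete, and Metodi [CFM13] defined the *generalized backbone* of a CNF formula, which records its fixed variables and the equations that hold between its literals. This is the minimal global necessary reason of the formula, viewed as a classifier. They compute it with at most $n+1$ satisfiable calls and one unsatisfiable call. Marques-Silva and Janota [MJ14] compute ordinary backbones with logarithmically many calls to a solver that returns assignments. The upper bounds in Theorems 4.5 and 4.6 follow these works, and the one in Theorem 4.4 follows [CMM25]. Our contribution in those three theorems is the lower bound. Since our networks come from CNF formulas, the lower bounds also apply to generalized backbones.

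Angluin [Ang88] studied learning with superset queries, with and without counterexamples. These correspond to our necessity checks, and the final steps of Theorems 4.4 and 4.5 are adversary arguments of the kind used there. In that model the target is hidden from the learner. Here it is part of the input, so an adversary argument alone proves nothing.

Krentel [Kre88] classified optimization problems by their number of NP queries, and the use of the lexicographically greatest sequence of answers goes back to his work. Kadin [Kad88] connected the saving of queries with the inclusion $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Amir, Beigel, and Gasarch [ABG03] showed that each additional query to SAT helps in computing functions, for up to logarithmically many queries, unless the polynomial hierarchy collapses. Theorem 4.3 concerns polynomially many queries.

The closest lower-bound technique is due to Drucker [Dru13]. Using nondeterministic direct product reductions, he showed that polynomial-time algorithms for finding satisfying assignments have nearly exponentially small worst-case success probability unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Such a statement yields a query lower bound, because oracle answers can be guessed. We use the same assumption and also reduce to nondeterministic circuits. To obtain Theorem 4.3, we additionally need an argument that loses no constant factor in the exponent, and an encoding of almost all of the $\log B_{n+1}$ bits within $n$ features.

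The ingredients of Lemma 4.1 are standard: minimax with sampling [LY94] and the hybrid argument [GM84]. Lemma 4.2 uses the urn model of Stam [Sta83]. Chakraborty et al. [CCKM23] compare decision oracles with SAT solvers for a different problem, approximate model counting.

## 6 Summary and Outlook

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we have determined, up to a factor $1+o(1)$, how many calls a deterministic polynomial-time algorithm needs to compute a minimal global necessary reason of an MLP, for four kinds of oracle. Allowing literals between features raises the cost from at most $2n$ yes/no calls to about $n\log n$, and to about $n^2$ when only necessity checks are available.

When no instance of the class is supplied, the bounds of Theorem 4.3 still differ by an additive term of about $n$. This term accounts for the signs of a flat. Our construction does not exploit them, because it always accepts the zero vector. We do not know whether $\log F_n-o(n)$ calls are necessary.

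We have also counted calls without regard to their size or order. The algorithms of Theorems 4.3 and 4.6 are adaptive, and their queries contain up to $n+1$ copies of the network. It would be interesting to determine the optimum when the size of the queries or the number of rounds is limited.

## Appendix A: Detailed Proofs

**Proof of Lemma 4.1.** Put $s=p(m)^2$. We first treat a single formula.

*Claim.* For infinitely many $m$ there are distributions $\mathcal S,\mathcal U$ such that every nondeterministic circuit $C$ of size at most $s$, with inputs in $\Phi_m$, satisfies
$$\Pr_{\mathcal S}[C\text{ accepts}]\ge\Pr_{\mathcal U}[C\text{ accepts}]-1/s.$$

Suppose that this fails for all large $m$. Write $C(\gamma)=1$ if $C$ accepts $\gamma$, and $C(\gamma)=0$ otherwise. Consider the following finite zero-sum game. The first player picks an unsatisfiable $\gamma\in\Phi_m$ and a satisfiable $\delta\in\Phi_m$. The second player picks a nondeterministic circuit $C$ of size at most $s$ and receives $C(\gamma)-C(\delta)$.

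Against a mixed strategy of the first player, the expected payoff depends only on the marginal distributions of $\gamma$ and $\delta$. By our supposition, some circuit earns more than $1/s$ against it. The minimax theorem therefore gives a distribution on circuits such that
$$\mathbb E_C[C(\gamma)]-\mathbb E_C[C(\delta)]\ge1/s$$
for all unsatisfiable $\gamma$ and all satisfiable $\delta$. Let $\theta$ be the minimum of $\mathbb E_C[C(\gamma)]$ over unsatisfiable $\gamma$. Then $\mathbb E_C[C(\delta)]\le\theta-1/s$ for every satisfiable $\delta$.

There are $2^{O(m^3)}$ formulas in $\Phi_m$. By Hoeffding's inequality and a union bound, there is a list of $R=O(s^2m^3)$ circuits whose average is within $1/(3s)$ of the expectation on every formula. A formula is thus unsatisfiable iff at least $(\theta-1/(2s))R$ circuits of the list accept it.

A nondeterministic circuit of polynomial size verifies this by guessing the guess bits of all $R$ circuits and counting the outputs equal to $1$. Hence $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, contrary to the assumption. This proves the claim.

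Now take $m,\mathcal S,\mathcal U$ from the claim, and let $A\subseteq A'\subseteq I$ and $T$ be as in the lemma. Pass from $\mu_A$ to $\mu_{A'}$ by changing the coordinates in $A'\setminus A$ from $\mathcal U$ to $\mathcal S$, one at a time.

Consider the step that changes coordinate $a$, and condition on all the other formulas. Since $a\notin A$, this also fixes every satisfying assignment that $T$ receives. What remains of $T$ is a nondeterministic circuit of size at most $s$ with the single input $\psi_a$. By the claim, its acceptance probability drops by at most $1/s$. The same bound holds after averaging over the other formulas.

There are at most $p(m)$ steps, so the total drop is at most $p(m)/s=1/p(m)$. ∎

**Proof of Lemma 4.2.** Following [Sta83], choose an integer $K\ge1$ with probability $K^N/(e\,K!\,B_N)$. These probabilities sum to $1$ by Dobiński's formula. Then choose a uniformly random map $[N]\to[K]$, and partition $[N]$ into its nonempty fibers. A given partition with $b$ blocks is obtained with probability
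$$\sum_{K\ge b}\frac{K^N}{e\,K!\,B_N}\cdot\frac{K!/(K-b)!}{K^N}=\frac1{B_N}.$$
The partition is therefore uniformly distributed.

Since $\sum_K1/(e\,K!)\le1$, estimate (2.1) gives
$$\Pr[K\le N/m]\le\frac{(N/m)^N}{B_N}\le2^{-N(\log m-\log\log N-O(1))}.$$
This tends to $0$, because $N=m^k$ with $k$ fixed.

Now condition on any $K>N/m$, and put $L=6m$. The probability that some $L$ elements have the same image is at most
$$\binom NL\Big(\frac mN\Big)^{L-1}\le\frac Nm\Big(\frac{em}L\Big)^L\le N\,2^{-6m},$$
which also tends to $0$. So the fraction of partitions with a block of more than $6m$ elements tends to $0$, and it is below $1/2$ for all large $m$. ∎
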